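\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\allowdisplaybreaks
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\diag}{diag}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\eps}{\varepsilon}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Prob}{Problem}[section]
\newtheorem{Remark}{Remark}[section]

\title{The worst-case complexity of the scaled Riemannian\\
conjugate gradient method for the Rayleigh quotient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article determines how slow the scaled Fletcher--Reeves method of Sato and Iwai can be on one of their test problems, the Rayleigh quotient on the round sphere with the orthographic retraction. Line searches are exact and there are no restarts. For every fixed symmetric matrix with $d\ge3$ distinct eigenvalues, the number of iterations needed from the worst initial point to bring the gradient norm below $\eps$ has the exact order $\eps^{-2(d-2)}\log(1/\eps)$ as $\eps\to0$. If the dimension may depend on $\eps$, this number can exceed $\exp(\eps^{-2/3}/63)$ for matrices of norm one. Without the scaling, the order for a fixed matrix is at least $\eps^{-(3d-5)}\log(1/\eps)$, so the scaling provably helps. A stronger scaling removes the dependence on the dimension: if the scaling factor is cubed, $O(\eps^{-8})$ iterations suffice for all matrices of norm one.
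\end{abstract}

\section{Introduction}
Fletcher and Reeves \cite{fr} extended the conjugate gradient method to objective functions that are not quadratic. Under standard assumptions, their method satisfies
\begin{equation}
\liminf_{k\to\infty}\norm{\grad f(x_k)}=0.\label{liminf}
\end{equation}
This is due to Zoutendijk \cite{zou} for exact line searches and to Al-Baali \cite{al} for the strong Wolfe conditions.

On a Riemannian manifold, the previous search direction has to be moved to the current tangent space, either by parallel translation \cite{smith} or by a vector transport \cite{ams}. Ring and Wirth \cite{rw} obtained \eqref{liminf} for transports that do not lengthen the search direction. Sato and Iwai \cite{si} removed this assumption by shrinking the transported direction to its former length whenever it has grown. Their scaling has since been combined with other conjugate gradient formulas \cite{sakai,sato16} and is part of the general framework of \cite{sato22}.

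Eq.~\eqref{liminf} does not tell us how many iterations are needed to reach $\norm{\grad f(x_k)}<\eps$, and its proof gives only $\exp(O(\eps^{-2}))$. Steepest descent needs $O(\eps^{-2})$ iterations, and polynomial bounds are available for conjugate gradient methods with suitable restarts \cite{royer}. For the unrestarted Fletcher--Reeves method, Powell \cite{powell} showed on a quadratic in two variables that a search direction almost orthogonal to the gradient can stay so forever. Das Gupta {\it et al.} \cite{dasgupta} gave computer-assisted worst-case analyses on classes of strongly convex functions. Conjugate gradients have been applied to the Rayleigh quotient since \cite{bf}; see \cite{knyazev} for the difficulty of estimating their rate there. We are not aware of a published sharp global iteration bound for the Fletcher--Reeves method on that problem.

The present article gives such a bound in the setting of \cite[Subsection 5.2]{si}, with exact line searches. We raise the Sato--Iwai scaling factor to a power $q$, so that $q=0$ is the unscaled method and $q=1$ is theirs. Let $A$ be a fixed symmetric matrix with distinct eigenvalues $\lambda_1<\dots<\lambda_d$, $d\ge3$. We prove that the number of iterations from the worst initial point behaves as follows when $\eps\to0$:
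\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
$q=0$ (no scaling) & $\Omega\bigl(\eps^{-(3d-5)}\log(1/\eps)\bigr)$ & Thm.~\ref{unscaled}\\
$q=1$ (Sato--Iwai) & $\Theta\bigl(\eps^{-2(d-2)}\log(1/\eps)\bigr)$ & Thm.~\ref{sharp}\\
$q=3$ & at most $343\,\bigl((\lambda_d-\lambda_1)/\eps\bigr)^{8}$ & Thm.~\ref{cube}\\
\hline
\end{tabular}
\end{center}
The constants in the first two lines depend on $A$. For the matrix $\diag(1,\dots,100)/100$ of \cite{si}, the scaling lowers the exponent from at least $295$ to exactly $196$. If the size of this matrix grows suitably with $1/\eps$, the scaled method can need $\exp(\eps^{-2/3}/63)$ iterations (Thm.~\ref{exp}). Thus the convergence theorem of \cite{si} has no dimension-free polynomial version, even for quadratic forms on spheres.

The slow sequences pass close to a chain of saddle points, and each passage multiplies the cost of the rest of the computation. Du {\it et al.} \cite{du} used a chain of saddle points to slow down gradient descent on a function built for that purpose. Here the function is given and only the initial point is chosen. The estimates rest on two monotone quantities. They are modeled on the Joachimsthal and Uhlenbeck integrals of the geodesic flow on a quadric (see \cite{moser}), although no result of that theory is needed.

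The rest of the article is arranged as follows. Section \ref{setup} states the algorithm and describes one iteration. The monotone quantities are introduced in Section \ref{mono}. Section \ref{lower} proves the lower bounds, and Section \ref{upper} the upper bounds. Section \ref{concl} discusses what remains open. One estimate used in Section \ref{upper} is proved in Appendix \ref{app}.

\section{Setup for the Rayleigh quotient}\label{setup}
\subsection{The problem and the algorithm}
Let $A$ be an $n\times n$ symmetric matrix with distinct eigenvalues $\lambda_1<\dots<\lambda_d$, and give the unit sphere $S^{n-1}$ the metric induced from $\mathbb R^n$.
\begin{Prob}\label{prob}
\begin{align*}
{\rm minimize}\quad & f(x)=\tfrac12x^TAx,\\
{\rm subject\ to}\quad & x\in S^{n-1}.
\end{align*}
\end{Prob}
\noindent The factor $1/2$ has no effect on the iterates. We write
\[
\mu_k=x_k^TAx_k,\qquad g_k=\grad f(x_k)=(A-\mu_kI)x_k,\qquad G_k=\norm{g_k}^2 .
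\]
The orthographic retraction is $R_x(\xi)=\sqrt{1-\xi^T\xi}\,x+\xi$ for tangent vectors $\xi$ with $\norm\xi<1$. The associated transport is $\mathcal T^R_\xi(\eta)={\rm D}R_x(\xi)[\eta]$.

\begin{algorithm}[H]
\caption{The Fletcher--Reeves method for Problem \ref{prob} with scaling power $q\in\{0,1,3\}$}\label{alg}
\begin{algorithmic}[1]
\STATE Given $x_0\in S^{n-1}$, put $\eta_0=-g_0$.
\FOR{$k=0,1,2,\ldots$, as long as $g_k\ne0$,}
\STATE Let $\alpha_k>0$ minimize $f(R_{x_k}(\alpha\eta_k))$. Put $x_{k+1}=R_{x_k}(\alpha_k\eta_k)$ and $\zeta_k=\mathcal T^R_{\alpha_k\eta_k}(\eta_k)$.
\STATE Put $\displaystyle\eta_{k+1}=-g_{k+1}+\frac{G_{k+1}}{G_k}\Bigl(\min\Bigl\{1,\frac{\norm{\eta_k}}{\norm{\zeta_k}}\Bigr\}\Bigr)^{q}\zeta_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The cases $q=0$ and $q=1$ are Algorithms 3.1 and 3.2 of \cite{si} with exact line searches. Our object is the possibly infinite number
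\[
N_q(A,\eps)=\sup_{x_0\in S^{n-1}}\inf\{k\mid\norm{g_k}<\eps\}.
\]

The iterates stay in the span of the projections of $x_0$ onto the eigenspaces. They are unchanged if $A$ is shifted by a multiple of $I$ or multiplied by a positive number. In all proofs, lemmas, and propositions we therefore assume that
\begin{equation}
n=d,\qquad A=\diag(\lambda_1,\dots,\lambda_d),\qquad 0\le\lambda_1<\dots<\lambda_d\le1.\label{normal}
\end{equation}
We denote the standard basis by $e_1,\dots,e_d$, the components of $x$ by $x^{(i)}$, and the smallest gap $\min_j(\lambda_{j+1}-\lambda_j)$ by $\gamma$. A component that vanishes in $x_0$ vanishes in every $x_k$.

The numbers $\mu_k$ and $G_k$ are the mean and the variance of the $\lambda_i$ with weights $(x_k^{(i)})^2$. Hence $\min_j|\mu_k-\lambda_j|\le\norm{g_k}$ and
\begin{gather}
\norm{(A-\lambda_jI)x_k}^2=G_k+(\mu_k-\lambda_j)^2,\label{resid}\\
(\mu_k-\lambda_j)(\lambda_{j+1}-\mu_k)\le G_k\le(\mu_k-\lambda_1)(\lambda_d-\mu_k)\le\tfrac14.\label{var}
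\end{gather}
The bounds \eqref{var} follow from $(A-\lambda_jI)(A-\lambda_{j+1}I)\succeq0$ and $(A-\lambda_1I)(A-\lambda_dI)\preceq0$.

\subsection{One iteration}
Put
\[
p_k=\eta_k/G_k,\qquad U_k=\norm{p_k}^2,\qquad \Delta_k=\mu_k-\mu_{k+1}.
\]
Suppose that $g_k^Tp_k=-1$, which is true for $k=0$. The search runs over the part $0<\theta<\pi/2$ of the great circle
\begin{equation}
x(\theta)=\cos\theta\,x_k+\sin\theta\,p_k/\sqrt{U_k}.\label{circle}
\end{equation}
The function $x(\theta)^TAx(\theta)$ is a sinusoid of period $\pi$ with derivative $-2/\sqrt{U_k}$ at $0$. It can thus be written as
\begin{equation}
x(\theta)^TAx(\theta)=\mu_{k+1}+h_k\sin^2(\theta-\theta_k),\qquad 0<\theta_k<\pi/2,\quad 0<h_k\le1,\label{sinusoid}
\end{equation}
where $h_k\sin\theta_k\cos\theta_k=1/\sqrt{U_k}$. In particular, $x_{k+1}=x(\theta_k)$ is well defined and depends continuously on $(x_k,p_k)$. Moreover,
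\begin{equation}
\Delta_k=h_k\sin^2\theta_k,\qquad \tan\theta_k=\Delta_k\sqrt{U_k},\qquad 1/\Delta_k=h_kU_k\cos^2\theta_k.\label{step}
\end{equation}
The Courant--Fischer theorem, applied to the plane of \eqref{circle}, gives
\begin{equation}
\mu_{k+1}\le\lambda_{d-1},\qquad \mu_{k+1}+h_k\ge\lambda_2.\label{ritz}
\end{equation}

Let $p_k^+=\sqrt{U_k}\,x'(\theta_k)$ be the parallel translate of $p_k$. Then $g_{k+1}^Tp_k^+=0$ and
\begin{equation}
x_{k+1}=\cos\theta_k\,(x_k+\Delta_kp_k),\qquad x_k=\cos\theta_k\,(x_{k+1}-\Delta_kp_k^+).\label{rot}
\end{equation}
The retraction parametrizes the circle by $\sin\theta=\alpha\norm{\eta_k}$, so $\zeta_k=G_kp_k^+/\cos\theta_k$. If $g_{k+1}\neq0$, Step 4 becomes
\begin{equation}
p_{k+1}=\rho_kp_k^+-\frac{g_{k+1}}{G_{k+1}},\qquad U_{k+1}=\rho_k^2U_k+\frac1{G_{k+1}},\qquad \rho_k=(\cos\theta_k)^{q-1}.\label{update}
\end{equation}
Hence $g_{k+1}^Tp_{k+1}=-1$, and these formulas hold at every step by induction. The Cauchy--Schwarz inequality and \eqref{step} also give
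\begin{equation}
U_kG_k\ge1,\qquad U_k\Delta_k\ge1.\label{basic}
\end{equation}

\begin{Remark}
The step lowers $f$ by $\Delta_k/2$, while $\alpha_k|g_k^T\eta_k|=\Delta_k\cos\theta_k$. It therefore satisfies the strong Wolfe conditions for all $0<c_1<c_2<1/2$. Thus the slow sequences constructed below are admissible for the algorithms of \cite{si}, whatever these constants are.
\end{Remark}

\begin{Remark}\label{same}
For $q=1$ the iterates are those obtained with geodesics and parallel translation. For $q=3$ they are those obtained with the retraction $(x+\xi)/\norm{x+\xi}$ and its differential, since that retraction has $\tan\theta=\alpha\norm{\eta_k}$. Our results cover these two methods as well.
\end{Remark}

\section{Two monotone quantities}\label{mono}
\subsection{A quantity that forces short steps}
Put $B_k=A-\mu_kI$, so that $\norm{B_k}\le1$, and define
\[
M_k=(G_kp_k+g_k)^TB_kp_k,\qquad m_k=\frac{g_k^Tg_{k+1}}{\Delta_k\cos\theta_k}.
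\]
Note that $M_0=0$. These quantities measure the loss of conjugacy of successive directions and the loss of orthogonality of successive gradients.

\begin{Prop}
Algorithm \ref{alg} satisfies
\begin{align}
M_k&=\frac{G_k}{\Delta_k}-\Delta_kU_kG_k+g_k^TB_kp_k,\label{M}\\
m_k&=M_k+\Delta_k(U_kG_k-1)=\frac{G_{k+1}}{\Delta_k}-g_{k+1}^TB_{k+1}p_k^+,\label{m}\\
M_{k+1}&=\rho_km_k+\rho_k(\rho_k-\cos^2\theta_k)\,h_kU_kG_{k+1}.\label{Mrec}
\end{align}
\end{Prop}
\begin{proof}
Eq.~\eqref{sinusoid} at $\theta=\pi/2$ and Eq.~\eqref{step} give
\[
p_k^TB_kp_k=U_k(h_k\cos^2\theta_k-\Delta_k)=1/\Delta_k-\Delta_kU_k,
\]
which proves \eqref{M}. Insert \eqref{rot} into $g_{k+1}=(B_k+\Delta_kI)x_{k+1}$ and into $g_k=(B_{k+1}-\Delta_kI)x_k$. This yields two expressions for the same inner product:
\[
\frac{g_k^Tg_{k+1}}{\cos\theta_k}=G_k+\Delta_kg_k^TB_kp_k-\Delta_k^2=G_{k+1}-\Delta_kg_{k+1}^TB_{k+1}p_k^+ .
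\]
Division by $\Delta_k$ proves \eqref{m}. Finally, \eqref{update} and $(p_k^+)^TB_{k+1}p_k^+=h_kU_k$ give
\[
M_{k+1}=\rho_kG_{k+1}(p_k^+)^TB_{k+1}p_{k+1}=\rho_k^2h_kU_kG_{k+1}-\rho_kg_{k+1}^TB_{k+1}p_k^+ .
\]
Eliminating the last term by \eqref{m} and using \eqref{step}, we obtain \eqref{Mrec}.
\end{proof}

\begin{Lemma}
For $q\in\{0,1,3\}$, we have
\begin{equation}
0\le M_k\le2U_kG_k,\qquad M_k\Delta_k\le\frac12,\qquad \frac{G_k}{\Delta_k}\le M_k+3\sqrt{U_kG_k}.\label{ineq}
\end{equation}
For $q\in\{0,1\}$, both $U_k$ and $M_k$ are nondecreasing, and
\begin{equation}
M_{k+1}\ge M_k+\rho_k^2\Delta_kU_kG_{k+1}.\label{gain}
\end{equation}
\end{Lemma}
\begin{proof}
By \eqref{basic} and \eqref{m}, $m_k\ge M_k$. Since $\rho_k\ge\cos^2\theta_k$, Eq.~\eqref{Mrec} gives $M_k\ge0$ by induction. If $q\le1$, then $\rho_k\ge1$ and $\rho_k-\cos^2\theta_k\ge\rho_k\sin^2\theta_k$. This proves \eqref{gain} and the monotonicity.

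Put $w=\sqrt{U_kG_k}\ge1$ and $z=\Delta_kw^2$. The definition of $M_k$ gives $M_k\le w^2+w\le2w^2$. By \eqref{M},
\[
M_k\Delta_k\le G_k+\Delta_kw-(\Delta_kw)^2\le1/2 .
\]
Eq.~\eqref{M} and $M_k\ge0$ also give $z\le G_kw^2/z+w$, whence $z\le2w$. Therefore $G_k/\Delta_k\le M_k+z+w\le M_k+3w$.
\end{proof}

These inequalities explain the lower bounds. Where the gradient is of size $\eps$, Eq.~\eqref{ineq} forces $U_k$ to be at least of size $M_k/\eps^2$. When the gradient has become large again, Eq.~\eqref{gain} raises $M_k$ to that size. Every later step decreases $\mu_k$ by at most $1/(2M_k)$.

\subsection{A quantity attached to a saddle point}
The second quantity is needed only for the upper bound. Fix $j$, and let $\Pi$ be the orthogonal projection onto the span of $e_1,\dots,e_{j-1}$. With $L_{il}=x_k^{(i)}p_k^{(l)}-x_k^{(l)}p_k^{(i)}$, define
\begin{equation}
F_k=\sum_{i<j}\sum_{l\ne i}\frac{\lambda_l-\mu_k}{\lambda_l-\lambda_i}L_{il}^2
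=\sum_{i<l<j}L_{il}^2+\sum_{i<j\le l}\frac{\lambda_l-\mu_k}{\lambda_l-\lambda_i}L_{il}^2 .\label{F}
\end{equation}
For $j=1$ we have $\Pi=0$ and $F_k=0$. Since $\sum_l|\lambda_l-\lambda_j|(x_k^{(l)})^2\le\mu_k-\lambda_j+2\norm{\Pi x_k}^2$, we have for every $j$
\begin{equation}
G_k\le\sum_l|\lambda_l-\mu_k|(x_k^{(l)})^2\le2|\mu_k-\lambda_j|+2\norm{\Pi x_k}^2.\label{near}
\end{equation}

\begin{Prop}
Let $q=1$. Then $F_k$ is nonnegative and nondecreasing. If $\mu_k\ge\lambda_j-\gamma/2$, then
\begin{equation}
F_{k+1}-F_k\ge\frac\gamma4\Delta_kU_k\bigl(\norm{\Pi x_k}^2+\norm{\Pi x_{k+1}}^2\bigr).\label{Fgain}
\end{equation}
\end{Prop}
\begin{proof}
We may assume $j\ge2$. First keep a point $x$ with gradient $g$ fixed, and put $G=\norm g^2$. Replace a direction $\tilde p$, orthogonal to $x$ and $g$, by $p=\tilde p-g/G$. Then $L_{il}$ changes by $-(\lambda_l-\lambda_i)x^{(i)}x^{(l)}/G$. With $v=p+\tilde p$, the $i$-th inner sum in the first expression of \eqref{F} changes by
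\[
-\frac{x^{(i)}}G\sum_lg^{(l)}\bigl(x^{(i)}v^{(l)}-x^{(l)}v^{(i)}\bigr)=\frac{(x^{(i)})^2}G\ge0,
\]
because $g^Tv=-1$ and $g^Tx=0$. The case $\tilde p=0$ shows that $F_0\ge0$.

Next, the rotation from $(x_k,p_k)$ to $(x_{k+1},p_k^+)$ preserves every $L_{il}$ and lowers $\mu$ by $\Delta_k$. Combining the two operations gives
\[
F_{k+1}-F_k\ge\Delta_k\sum_{i<j\le l}L_{il}^2\ge0 .
\]
Let $1\ge y_1\ge y_2\ge0$ be the eigenvalues of the form $\norm{\Pi x}^2$ on the plane of \eqref{circle}. In an orthonormal basis diagonalizing this form, the last sum is found to be $U_k\bigl(y_1(1-y_2)+y_2(1-y_1)\bigr)$. Both $\norm{\Pi x_k}^2$ and $\norm{\Pi x_{k+1}}^2$ are at most $y_1$. If $\mu_k\ge\lambda_j-\gamma/2$, then
\[
1-y_2\ge1-\norm{\Pi x_k}^2\ge\mu_k-\lambda_{j-1}\ge\gamma/2,
\]
and \eqref{Fgain} follows.
\end{proof}

\section{Lower bounds}\label{lower}
In this section $q\in\{0,1\}$, $d\ge3$, and
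\[
\gamma_0=\min\{\lambda_d-\lambda_{d-1},\ \lambda_{d-1}-\lambda_{d-2}\}.
\]
In the first two subsections, the constants in $\lesssim$, $\gtrsim$, and $O(\cdot)$ depend only on $\gamma_0$, and $\eps/\gamma$ is smaller than a constant depending only on $\gamma_0$. We assume $N_q(A,\eps)<\infty$, since there is otherwise nothing to prove.

\subsection{Sequences that visit a chain of saddle points}
For a unit vector $\xi$ in the span of $e_1,\dots,e_{d-2}$, we take
\begin{equation}
x_0=\sqrt{1-\delta^2}\,e_d+\delta w,\qquad w=\frac{e_{d-1}+\xi}{\sqrt2},\qquad \delta=\frac{2\eps}{\gamma_0}.\label{start}
\end{equation}

\begin{Lemma}\label{first}
For every such $\xi$, we have $\norm{g_0}\ge\eps$, $G_1\gtrsim1$, and $\mu_1\le\lambda_{d-1}-\gamma_0/4$. Further, $M_1\gtrsim\eps^{-2}$ if $q=1$, and $M_1\gtrsim\eps^{-4}$ if $q=0$.
\end{Lemma}
\begin{proof}
We have $g_0=-\delta(\lambda_dI-A)w+O(\delta^2)$ and $\gamma_0\le\norm{(\lambda_dI-A)w}\le1$. Hence $\eps\le\norm{g_0}\lesssim\eps$, and $-g_0/\norm{g_0}=\bar w+O(\eps)$, where $\bar w$ is the normalization of $(\lambda_dI-A)w$. It follows that $\Delta_0\ge\gamma_0/2$, so $\tan\theta_0\gtrsim1/\eps$ by \eqref{step}. Thus $x_1=\bar w+O(\eps)$.

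The squared components of $\bar w$ give no weight to $\lambda_d$, weight at least $\gamma_0^2/2$ to $\lambda_{d-1}$, and total weight at least $1/2$ to $\lambda_1,\dots,\lambda_{d-2}$. This proves the bounds on $G_1$ and $\mu_1$. Finally, \eqref{gain} gives $M_1\gtrsim\rho_0^2\eps^{-2}$, and $\rho_0=1/\cos\theta_0\gtrsim1/\eps$ if $q=0$.
\end{proof}

Let $\kappa\ge1$ be the first index with $\norm{g_\kappa}<\eps$. By \eqref{resid} and Lemma \ref{first}, there is an $i\le d-2$ such that
\begin{equation}
|\mu_\kappa-\lambda_i|<\eps,\qquad \norm{(A-\lambda_iI)x_\kappa}<2\eps.\label{stop}
\end{equation}
We want the sequence to come close to stopping at each of $\lambda_{d-2},\dots,\lambda_2$ without doing so. The tool is the Poincar\'e--Miranda theorem \cite{kulpa}. It states that $r$ continuous functions on an $r$-dimensional cube have a common zero if, for each $j$, the $j$-th function is nonpositive on one of the two faces normal to the $j$-th axis and nonnegative on the other.

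\begin{Lemma}\label{visit}
There is a $\xi$ for which the sequence starting at \eqref{start} satisfies
\[
D_j:=\inf_k\norm{(A-\lambda_jI)x_k}=3\eps,\qquad j=2,\dots,d-2 .
\]
For this sequence, \eqref{stop} holds with $i=1$.
\end{Lemma}
\begin{proof}
For $d=3$, take $\xi=e_1$. Otherwise, parametrize $\xi=\xi_{d-2}$ by $t=(t_2,\dots,t_{d-2})\in[0,\pi/2]^{d-3}$ through
\[
\xi_1=e_1,\qquad \xi_j=\cos t_j\,e_j+\sin t_j\,\xi_{j-1}.
\]
Let $\varphi_j(t)$ be $D_j-3\eps$ truncated to the interval $[-\eps,\eps]$. Let $Z_j$ be the set where $\varphi_l=0$ for all $j<l\le d-2$. Thus $Z_{d-2}$ is the whole cube, and we must show that $Z_1$ is nonempty. On $Z_j$, the index $i$ in \eqref{stop} is at most $j$.

We claim that $\varphi_j$ is continuous at each $t\in Z_j$. Fix the $\kappa$ and $i$ belonging to $t$. Near $t$, the points $x_0,\dots,x_\kappa$ are defined and continuous, and \eqref{stop} persists. If $i=j$, then $\varphi_j=-\eps$ near $t$. If $i<j$, then near $t$ every iterate with $k\ge\kappa$ has
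\[
\norm{(A-\lambda_jI)x_k}\ge\lambda_j-\mu_\kappa\ge\gamma-\eps\ge4\eps,
\]
so $\varphi_j$ is a continuous function of $x_0,\dots,x_\kappa$ alone. This proves the claim. By descending induction, all the $Z_j$ are closed.

If $t_j=\pi/2$, the $j$-th component of every iterate is zero. Then $D_j\ge\gamma$ and $\varphi_j=\eps$. If $t_j=0$, the first $j-1$ components are zero, so $\mu_\kappa\ge\lambda_j$. For $t\in Z_j$ this forces $i=j$ and $\varphi_j=-\eps$.

By Tietze's theorem, $\varphi_j|_{Z_j}$ therefore has a continuous extension to the cube that equals $-\eps$ on the face $t_j=0$ and $\eps$ on the face $t_j=\pi/2$. The Poincar\'e--Miranda theorem gives a common zero of these extensions. This zero lies successively in $Z_{d-2},Z_{d-3},\dots,Z_1$.
\end{proof}

\subsection{Counting the iterations}
\begin{Prop}\label{count}
For $q\in\{0,1\}$ and sufficiently small $\eps/\gamma$,
\[
N_q(A,\eps)\gtrsim\frac\gamma{\eps^2}\Bigl(\frac{\gamma^3}{3200\,\eps^2}\Bigr)^{d-3}\log\frac\gamma\eps .
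\]
\end{Prop}
\begin{proof}
Take the sequence of Lemma \ref{visit}. By \eqref{ineq} and Lemma \ref{first}, $\Delta_k\le1/(2M_1)\le\gamma/100$ for $k\ge1$. For $2\le j\le d-2$, choose an index $a_j$ with $\norm{(A-\lambda_jI)x_{a_j}}<4\eps$, and put $a_1=\kappa$. Eqs.~\eqref{resid} and \eqref{ineq} give
\begin{equation}
|\mu_{a_j}-\lambda_j|<4\eps,\qquad U_{a_j}\ge\frac{M_{a_j}}{32\eps^2},\qquad 2\le j\le d-2.\label{dip}
\end{equation}
Let $k_j(t)$ be the first index with $\mu_k\le\lambda_{j-1}+t(\lambda_j-\lambda_{j-1})$. Then
\[
1\le a_j<k_j(7/8)<k_j(3/4)<k_j(1/2)<a_{j-1}.
\]
For $k_j(7/8)\le k\le k_j(1/2)$, Eq.~\eqref{var} gives $G_k\ge\gamma^2/10$. The value $\mu_k$ falls by at least $\gamma/10$ between $k_j(7/8)$ and $k_j(3/4)$, and again between $k_j(3/4)$ and $k_j(1/2)$. Summing \eqref{gain} over the latter range, we obtain
\begin{equation}
M_{k_j(1/2)}\ge\frac{\gamma^3}{100}\,U_{k_j(3/4)}\ge\frac{\gamma^3}{3200\,\eps^2}\,M_{a_j}.\label{mult}
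\end{equation}
Put $k_*=k_2(1/2)$ if $d\ge4$, and $k_*=1$ if $d=3$. Applying \eqref{mult} for $j=d-2,\dots,2$ gives
\[
M_{k_*}\ge M_1\Bigl(\frac{\gamma^3}{3200\,\eps^2}\Bigr)^{d-3}.
\]

In both cases, $\lambda_2-\mu_{k_*}\ge\gamma/4$ and $\mu_{k_*}-\lambda_1\gtrsim\gamma$. For $k\ge k_*$, Eq.~\eqref{ritz} shows that $h_k\cos^2\theta_k=h_k-\Delta_k\ge\lambda_2-\mu_k\ge\gamma/4$. Hence \eqref{step}, \eqref{ineq}, and \eqref{var} give
\[
\Delta_k\le\frac4{\gamma U_k}\le\frac{8G_k}{\gamma M_k}\le\frac8{\gamma M_{k_*}}(\mu_k-\lambda_1).
\]
Since $\gamma M_{k_*}\ge\gamma M_1\ge16$, each such step lowers $\log(\mu_k-\lambda_1)$ by at most $16/(\gamma M_{k_*})$. As $\mu_\kappa-\lambda_1<\eps$, we conclude that
\begin{equation}
\kappa\gtrsim\gamma M_{k_*}\log(\gamma/\eps).\label{last}
\end{equation}
Together with $M_1\gtrsim\eps^{-2}$, this proves the proposition.
\end{proof}

The constants in Prop.~\ref{count} do not depend on $d$, so the dimension may grow as $\eps\to0$.

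\begin{Thm}\label{exp}
Let $\eps>0$ be sufficiently small, $n=3\lfloor\eps^{-2/3}/63\rfloor$, and $A=\diag(1,2,\dots,n)/n$. Then
\[
N_q(A,\eps)>\exp\bigl(\eps^{-2/3}/63\bigr),\qquad q\in\{0,1\}.
\]
\end{Thm}
\begin{proof}
Restrict the algorithm to the invariant subspace belonging to the eigenvalues $1/n,2/n,\dots,1/3$ and the two eigenvalues $2/3$ and $1$. There $d=n/3+2$, $\gamma_0=1/3$, and $\gamma=1/n\ge21\eps^{2/3}$. Hence $\eps/\gamma\to0$, $\gamma/\eps^2\to\infty$, and $\gamma^3/(3200\eps^2)\ge9261/3200>\exp(1)$. The claim follows from Prop.~\ref{count}.
\end{proof}

\subsection{The method without scaling}
For $q=0$, the transport increases $U_k$ further while $M_k$ is catching up with it. This turns the factor $\eps^{-2}$ in \eqref{mult} into $\eps^{-3}$.

\begin{Thm}\label{unscaled}
Let $A$ be symmetric with $d\ge3$ distinct eigenvalues. There is a constant $C>0$, depending on $A$, such that for all sufficiently small $\eps>0$,
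\[
N_0(A,\eps)\ge C^{-1}\eps^{-(3d-5)}\log(1/\eps).
\]
\end{Thm}
\begin{proof}
We keep the notation of the proof of Prop.~\ref{count}, but constants may now depend on $A$. By \eqref{last} and $M_1\gtrsim\eps^{-4}$, it suffices to prove $M_{k_j(1/2)}\gtrsim\eps^{-3}M_{a_j}$ for $2\le j\le d-2$. Put $a=a_j$ and $b=k_j(3/4)$. If $U_b\ge\eps^{-3}M_a$, the first inequality in \eqref{mult} gives the claim.

Suppose that $U_b<\eps^{-3}M_a$, and let $a\le k<b$. Since $M_a\gtrsim\eps^{-4}$, we have $\sqrt{U_k}\lesssim\sqrt\eps\,M_k$. Eqs.~\eqref{M} and \eqref{m} then show that
\[
G_k/\Delta_k=(1+O(\sqrt\eps))\,m_k,\qquad G_{k+1}/\Delta_k=(1+O(\sqrt\eps))\,m_k.
\]
Put $\tau=\tan^2\theta_k=\rho_k^2-1$. By \eqref{step} and \eqref{ineq}, $\tau=\Delta_k^2U_k\lesssim\eps$. Eqs.~\eqref{m} and \eqref{Mrec} give
\[
m_k\le M_k+\tau\frac{G_k}{\Delta_k},\qquad M_{k+1}=\rho_k\Bigl(m_k+(\rho_k^3-1)\frac{G_{k+1}}{\Delta_k}\Bigr).
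\]
Expanding in $\tau$, we find
\[
\log\frac{M_{k+1}}{M_k}\le\Bigl(1+\frac12+\frac32+O(\sqrt\eps)\Bigr)\tau\le\bigl(3+O(\sqrt\eps)\bigr)\log\frac{U_{k+1}}{U_k}.
\]
In particular, $M_{k+1}\le2M_k$. By \eqref{dip}, $U_b/U_a\le32/\eps$. Summation therefore gives $M_k/M_a\lesssim(U_k/U_a)^3$, and another use of \eqref{dip} gives
\[
U_k\gtrsim\eps^{-2}M_a^{2/3}M_k^{1/3}.
\]
For $k_j(7/8)\le k<b$, Eq.~\eqref{gain} now yields
\[
M_{k+1}^{2/3}-M_k^{2/3}\gtrsim M_k^{-1/3}\Delta_kU_k\gtrsim\eps^{-2}M_a^{2/3}\Delta_k .
\]
Summing over this range, we obtain $M_b\gtrsim\eps^{-3}M_a$, as required.
\end{proof}

\section{Upper bounds}\label{upper}
\subsection{The exact order for the scaled method}
We show that, for $q=1$, passing one eigenvalue multiplies $U_k+\eps^{-2}$ by at most $O(\eps^{-2})$. There are two cases. While $F_k$ is small, $M_k$ grows little, and this limits the growth of $U_k$. When $F_k$ is large, the sequence cannot linger at the saddle point. The second statement is made precise by the following lemma, which is proved in Appendix \ref{app}.

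\begin{Lemma}\label{escape}
Let $q=1$, $2\le j\le d-1$, and $0<\sigma\le\gamma/2$. Suppose that $|\mu_k-\lambda_j|\le\sigma$ and $G_k\ge\gamma\sigma/4$ for $a\le k\le b$. Then, with a constant depending only on $\gamma$,
\[
\sum_{k=a}^b\frac{\omega_k}{G_k}\lesssim\sqrt{\frac{U_b}\sigma}+\sqrt\sigma\,U_b,\qquad\text{where}\quad
\omega_k=\min\Bigl\{1,\ \frac{\norm{\Pi x_k}^2}\sigma+\frac{F_k}{\sigma U_k}\Bigr\}.
\]
\end{Lemma}

\begin{Thm}\label{sharp}
Let $A$ be symmetric with $d\ge3$ distinct eigenvalues. There is a constant $C>0$, depending on $A$, such that for all sufficiently small $\eps>0$,
\[
C^{-1}\eps^{-2(d-2)}\log(1/\eps)\le N_1(A,\eps)\le C\eps^{-2(d-2)}\log(1/\eps).
\]
\end{Thm}
\begin{proof}
The lower bound is Prop.~\ref{count}. For the upper bound, suppose that $\norm{g_k}\ge\eps$ for $0\le k\le K$. Only these indices are considered below. Since $\rho_k=1$, we have
\begin{equation}
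U_k=\sum_{i\le k}\frac1{G_i},\qquad M_k=\sum_{i<k}\Delta_i\bigl(U_iG_i+U_iG_{i+1}-1\bigr).\label{sums}
\end{equation}
Define
\[
W(t)=\eps^{-2}+\sum_{k:\ \mu_k>t}\frac1{G_k}.
\]

Let $\sigma_0\le\gamma/4$ be a small positive constant, to be fixed in terms of $\gamma$. Put $\sigma_r=2^{-r}\sigma_0$, and choose $\ell$ with $\eps^2/2<\sigma_\ell\le\eps^2$. For a given $j$, we sort the indices with $-\sigma_0<\mu_k-\lambda_j\le\sigma_0$ into windows according to the value of $\mu_k-\lambda_j$. For $r<\ell$, the upper and lower windows of size $\sigma_r$ correspond to $(\sigma_{r+1},\sigma_r]$ and $(-\sigma_r,-\sigma_{r+1}]$. For $r=\ell$, they correspond to $(0,\sigma_\ell]$ and $(-\sigma_\ell,0]$. Each window consists of consecutive indices. In a window of size $\sigma$ we have $G_k\ge\gamma\sigma/4$, by \eqref{var} or by $G_k\ge\eps^2$. The constants in Steps 1 and 2 depend only on $\gamma$, and not on $\sigma_0$.

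\medskip\noindent{\it Step 1: upper windows, $1\le j\le d-2$.}
Let $W_r$ be the value of $W$ at the lower end of the upper window of size $\sigma_r$. Put
\[
V=W_{-1}=W(\lambda_j+\sigma_0),\qquad E=\max_{0\le r\le\ell}\sigma_rW_r .
\]
We claim that $E\lesssim V$.

Let $k$ lie in an upper window, and consider the sum for $M_k$ in \eqref{sums}. The terms with $\mu_i>\lambda_j+\sigma_0$ contribute at most $V$. If $i<k$ lies in the upper window of size $\sigma_r$, then \eqref{near} and \eqref{Fgain} give
\[
\Delta_iU_i(G_i+G_{i+1})\lesssim\sigma_rW_r\Delta_i+F_{i+1}-F_i .
\]
The $\Delta_i$ for these indices add up to at most $\sigma_r$. Since $\sum_r\sigma_r^2W_r\le2\sigma_0E$, we obtain
\begin{equation}
M_k\lesssim V+\sigma_0E+F_k.\label{Mbound}
\end{equation}

Now fix $r$ and write $\sigma=\sigma_r$. The difference $W_r-W_{r-1}$ is the sum of $1/G_k$ over the window, which we split into three parts. First, the last index contributes $O(1/\sigma)$. Second, the indices with $F_k\ge\sigma^{5/4}W_r$ have $\omega_k\ge\sigma^{1/4}$; there are none if $j=1$. By Lemma \ref{escape}, they contribute
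\[
O\bigl(\sigma^{-3/4}\sqrt{W_r}+\sigma^{1/4}W_r\bigr).
\]
Third, for the remaining indices we use the consequence
\[
\frac1{G_k}\le\frac{\Delta_k\bigl(M_k+3\sqrt{U_kG_k}\bigr)}{G_k^2}
\]
of \eqref{ineq}. Their $\Delta_k$ add up to at most $\sigma$. By \eqref{Mbound}, they contribute
\[
O\Bigl(\frac{V+\sigma_0E}\sigma+\sigma^{1/4}W_r+\sqrt{\frac{W_r}\sigma}\Bigr).
\]
Since $1/\sigma\le2\eps^{-2}\le2V$, we have
\[
\sqrt{W_r/\sigma}\le\sigma^{-3/4}\sqrt{W_r}\le\sigma^{1/4}W_r+\sigma^{-7/4}\le\sigma^{1/4}W_r+2V/\sigma .
\]
Adding the three parts and multiplying by $\sigma$ gives
\[
\sigma_rW_r\le\sigma_rW_{r-1}+O\bigl(V+\sigma_0^{1/4}E\bigr).
\]
Here $\sigma_rW_{r-1}\le\max\{V,E/2\}$. Take the maximum over $r$. If $\sigma_0$ is small enough, the terms containing $E$ on the right can be absorbed, and the claim follows. Thus
\begin{equation}
\sigma_rW_r\lesssim W(\lambda_j+\sigma_0)\quad(0\le r\le\ell),\qquad W(\lambda_j)\lesssim\eps^{-2}W(\lambda_j+\sigma_0).\label{in}
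\end{equation}

\medskip\noindent{\it Step 2: lower windows, $2\le j\le d-1$.}
Here $0\le\lambda_j-\mu_k\le\norm{\Pi x_k}^2$. Hence \eqref{near} gives $\norm{\Pi x_k}^2\ge G_k/4$, and so $\omega_k\ge\gamma/16$. Let $W'$ and $W''$ be the values of $W$ at the upper and lower ends of a lower window of size $\sigma$. Lemma \ref{escape} yields
\[
\sqrt{W''}-\sqrt{W'}\le\frac{W''-W'}{\sqrt{W''}}\lesssim\sigma^{-1/2}+\sqrt\sigma\sqrt{W''}.
\]
For small $\sigma_0$, this implies $\sqrt{W''}\le(1+O(\sqrt\sigma))\bigl(\sqrt{W'}+O(\sigma^{-1/2})\bigr)$. We have $\sum_r\sqrt{\sigma_r}\lesssim1$ and $\sum_{r\le\ell}\sigma_r^{-1/2}\lesssim1/\eps\le\sqrt{W(\lambda_j)}$. Passing through all the lower windows therefore gives
\begin{equation}
W(\lambda_j-\sigma_0)\lesssim W(\lambda_j).\label{out}
\end{equation}
We now fix $\sigma_0$.

\medskip\noindent{\it Step 3: between the eigenvalues.}
If $\lambda_{j-1}+\sigma_0<\mu_k\le\lambda_j-\sigma_0$, then $G_k\ge\sigma_0^2$. By \eqref{basic},
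\[
1/G_k\lesssim\Delta_kU_k\le\Delta_k(\eps^{-2}+U_{k-1}),
\]
where $U_{-1}=0$. Such an index multiplies $W$ by at most $1+O(\Delta_k)$. Since $\sum_k\Delta_k\le1$, we obtain
\begin{equation}
W(\lambda_{j-1}+\sigma_0)\lesssim W(\lambda_j-\sigma_0).\label{between}
\end{equation}

\medskip\noindent{\it Step 4: counting.}
By \eqref{ritz}, only $k=0$ can have $\mu_k>\lambda_{d-1}$, so $W(\lambda_{d-1})\le2\eps^{-2}$. Apply \eqref{out}, \eqref{between}, and \eqref{in} in turn. Each of the $d-3$ eigenvalues $\lambda_{d-2},\dots,\lambda_2$ costs a factor $O(\eps^{-2})$, and hence
\[
W(\lambda_1+\sigma_0)\lesssim\eps^{-2(d-2)}.
\]
As $G_k\le1$, this also bounds the number of indices with $\mu_k>\lambda_1+\sigma_0$. All other indices lie in the $\ell+1=O(\log(1/\eps))$ upper windows at $\lambda_1$. In the window of size $\sigma_r$, Eq.~\eqref{var} gives $G_k\le\sigma_r$. That window therefore has at most $\sigma_rW_r\lesssim\eps^{-2(d-2)}$ indices, by \eqref{in}. We conclude that $K\lesssim\eps^{-2(d-2)}\log(1/\eps)$.
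\end{proof}

\subsection{A scaling with a dimension-free bound}
The last term of \eqref{Mrec} vanishes when $\rho_k=\cos^2\theta_k$. This is the reason for considering $q=3$.

\begin{Thm}\label{cube}
For every symmetric matrix $A$ and every $0<\eps\le\lambda_d-\lambda_1$,
\[
N_3(A,\eps)\le343\Bigl(\frac{\lambda_d-\lambda_1}\eps\Bigr)^8 .
\]
\end{Thm}
\begin{proof}
Normalize $\lambda_1=0$ and $\lambda_d=1$, and suppose that $\norm{g_k}\ge\eps$ for $0\le k<N$. We may assume $N\ge\eps^{-2}$. Put $H=(N/\eps)^{2/3}$. Since $\rho_k\le1$, Eq.~\eqref{update} gives $\sqrt{U_k}\le\sqrt N/\eps\le H$ for $k<N$.

Let $k+1<N$. Eq.~\eqref{Mrec} reads $M_{k+1}=m_k\cos^2\theta_k$. By \eqref{m}, \eqref{step}, and \eqref{ineq},
\[
M_{k+1}-M_k\le\sin^2\theta_k\Bigl(\frac{G_k}{\Delta_k}-M_k\Bigr)\le\frac32\sin^2\theta_k\sqrt{U_k}.
\]
If $M_{k+1}>H$, then \eqref{update} and \eqref{ineq} also give
\[
\sqrt{U_{k+1}}-\cos^2\theta_k\sqrt{U_k}\le\frac1{G_{k+1}\sqrt{U_{k+1}}}\le\frac{\sqrt2}{\eps\sqrt H}.
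\]
For such $k$, the two inequalities combine to
\[
M_{k+1}-M_k\le\frac32\Bigl(\sqrt{U_k}-\sqrt{U_{k+1}}+\frac{\sqrt2}{\eps\sqrt H}\Bigr).
\]
Suppose that $M_l>H$ for some $l<N$. Sum from the last earlier index at which $M_k\le H$; such an index exists because $M_0=0$. Using $N/\eps=H^{3/2}$, we get
\[
M_l\le H+\tfrac32(1+\sqrt2)H<5H .
\]
Thus $M_k<5H$ for all $k<N$, and \eqref{ineq} gives $G_k/\Delta_k\le7H$. Consequently
\[
1\ge\sum_{k<N}\Delta_k\ge\frac{N\eps^2}{7H}=\frac{N^{1/3}\eps^{8/3}}7,
\]
that is, $N\le343\eps^{-8}$.
\end{proof}

\section{Concluding remarks}\label{concl}
The second experiment in \cite{si} suggested that the scaled method is faster than the unscaled one. For exact line searches, Thms.~\ref{unscaled} and \ref{sharp} confirm this in the worst case as $\eps\to0$, for every matrix with at least three distinct eigenvalues. They also show the limit of restoring the former length of the search direction: the exponent still grows linearly with the number of distinct eigenvalues. By Rem.~\ref{same} and Thm.~\ref{cube}, changing only the parametrization of the great circles gives a polynomial bound in all dimensions.

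The slow initial points depend on $\eps$ and are found by a nonconstructive argument. We make no claim about typical initial points or finite precision, and the upper bounds are not proved for general Wolfe steps. We have not determined the exact orders for $q=0$ and $q=3$, nor what happens for $1<q<3$. A gap also remains in the dimension-free bound for $q=1$. Under \eqref{normal}, Eq.~\eqref{basic} gives $\Delta_k\ge\eps^2/(k+1)$ until the tolerance is met, and hence $N_1(A,\eps)\le\exp(\eps^{-2})$, whereas Thm.~\ref{exp} gives $\exp(\eps^{-2/3}/63)$.

\appendix
\section{Proof of Lemma \ref{escape}}\label{app}
We use a virial argument, which follows the rate of change of a smoothed version of $\norm{\Pi x}$. Put
\[
S=\Pi+\sigma I,\qquad \nu(x)=\sqrt{x^TSx},\qquad Y(x,p)=\frac{x^TSp}{\nu(x)}.
\]
For unit vectors $x$ we have $\nu(x)\le\sqrt2$ and $|Y(x,p)|\le\sqrt2\norm p$. Set $p_{-1}^+=0$, and let $a\le k<b$.

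The change of direction at $x_k$ increases $Y$ by
\begin{equation}
I_k:=Y(x_k,p_k)-Y(x_k,p_{k-1}^+)=\frac{\sum_{i<j}(\mu_k-\lambda_i)(x_k^{(i)})^2}{\nu(x_k)G_k}\ge\frac{\gamma\norm{\Pi x_k}^2}{2\nu(x_k)G_k}.\label{I}
\end{equation}
Along the circle \eqref{circle}, write $\nu(\theta)=\nu(x(\theta))$. Differentiating $\nu^2$ twice and using $x''=-x$, we find
\[
\nu''+\nu=\frac{(x^TSx)(x'^TSx')-(x^TSx')^2}{\nu^3}.
\]
The numerator is the determinant of the form $S$ on the plane of the circle. If $y_1,y_2$ are the eigenvalues of the form $\Pi$ on that plane, it equals
\[
(y_1+\sigma)(y_2+\sigma)\ge\sigma(y_1+y_2)\ge\sigma\norm{\Pi p_k}^2/U_k .
\]
Along the circle $Y=\sqrt{U_k}\,\nu'$, and $\theta_k\le\tan\theta_k=\Delta_k\sqrt{U_k}$. Integration therefore gives
\begin{equation}
Y(x_{k+1},p_k^+)-Y(x_k,p_k)\ge J_k-\sqrt2\,\Delta_kU_k,\qquad
J_k:=\frac{\sigma\norm{\Pi p_k}^2}{\sqrt{U_k}}\int_0^{\theta_k}\frac{d\theta}{\nu(\theta)^3}.\label{J}
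\end{equation}
Sum \eqref{I} and \eqref{J} over $a\le k<b$. The values of $Y$ telescope and the $\Delta_k$ add up to at most $2\sigma$, so
\begin{equation}
\sum_{k=a}^{b-1}(I_k+J_k)\lesssim\sqrt{U_b}+\sigma U_b.\label{tele}
\end{equation}

We claim that $I_k+J_k\gtrsim\sqrt\sigma\,\omega_k/G_k$. If $\norm{\Pi x_k}^2>\sigma$, this follows at once from \eqref{I}. Suppose that $\norm{\Pi x_k}^2\le\sigma$. Then $\nu(x_k)\le\sqrt{2\sigma}$, and $G_k\le4\sigma$ by \eqref{near}. By \eqref{basic}, $U_k^{-1/2}\le\min\{1/2,2\sqrt\sigma\}$ and $\tan\theta_k\ge U_k^{-1/2}$. Hence $\theta_k\ge\frac12U_k^{-1/2}$. Since $|\nu'|\le\sqrt2$, we have $\nu(\theta)\le3\sqrt\sigma$ for $0\le\theta\le\frac12U_k^{-1/2}$. It follows that
\[
I_k+J_k\gtrsim\frac1{\sqrt\sigma}\Bigl(\frac{\norm{\Pi x_k}^2}\sigma+\frac{\norm{\Pi p_k}^2}{U_k}\Bigr).
\]
On the other hand, insert $L_{il}^2\le2(x_k^{(i)}p_k^{(l)})^2+2(x_k^{(l)}p_k^{(i)})^2$ into \eqref{F} and use \eqref{near}. This gives
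\[
F_k\lesssim U_k\norm{\Pi x_k}^2+\sigma\norm{\Pi p_k}^2 .
\]
Thus $I_k+J_k\gtrsim\omega_k/\sqrt\sigma\gtrsim\sqrt\sigma\,\omega_k/G_k$, where we used $G_k\ge\gamma\sigma/4$. This proves the claim.

Dividing \eqref{tele} by $\sqrt\sigma$ now bounds the terms with $k<b$ in the lemma. The remaining term satisfies $\omega_b/G_b\le\sqrt{U_b/G_b}\lesssim\sqrt{U_b/\sigma}$, by \eqref{basic}. \qed

\end{document}
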